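# Achieving Long-Term Fairness without Tracking Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a globally optimal decision model under path-specific long-term fairness constraints when each individual is observed only once. We assume that the attributes take $N$ values, that they follow unknown time-homogeneous Markov feedback, and that the learner can run pilot deployments. For any model class, $\tilde O(N^2T^2/\epsilon^2)$ unlinked records suffice for horizon $T$ and accuracy $\epsilon$, however strong the feedback is. If decisions must ignore one redlining attribute and $N\gtrsim\log(T/\epsilon)$, this rate is optimal in the worst case, up to logarithms. Without redlining attributes, $(N/\epsilon)^{c(\alpha)}T^{1+\alpha}$ records suffice for every $\alpha>0$, using randomized time-varying pilots that may run past the horizon. Here $\Omega(T)$ records are necessary once $N\gtrsim\log T$. Among bounds polynomial in $N/\epsilon$, the optimal exponent of the horizon is therefore two with a redlining attribute and one without. These rates are statistical, and the procedures attaining them are not claimed to be computationally efficient.

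## Introduction

Decisions change the people who receive them. A loan affects a credit score, which affects the next loan, so a rule that looks fair today may widen a disparity over time (Liu et al. 2018). Hu and Zhang (2022) gave a causal formulation of this problem. They measure long-term fairness by a path-specific effect in a time-lagged causal graph, and seek the most accurate model that meets long-term and short-term constraints.

Their formulation explicitly allows the data to be a new sample of the population at every time step. This case matters in practice: a regulator may be able to survey borrowers every year without being able to follow any one of them. Their algorithm, however, samples from the law of an individual's next attributes given the current attributes and decision, and their experiments take this law as known. Their guarantee is convergence to a stable point under weak feedback. This leaves open whether the constrained optimum can be learned from cross-sections, and at what cost.

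There are two obstacles. First, cross-sections do not identify the transition law. If decisions have no effect and the population is uniform, then nobody moving looks the same as everybody moving. Second, a change of order $1/T$ per step can produce a constant disparity after $T$ steps. Detecting such a change by comparing two independent surveys can take $T^2$ records.

In this paper, we show that the first obstacle is harmless and determine when the second is real, for finite time-homogeneous Markov dynamics with pilot deployments.

- For any model class, deploying $\tilde O(N)$ of its rules and collecting $\tilde O(N^2T^2/\epsilon^2)$ records solves the constrained problem globally (Theorem 1).
- With one redlining attribute and $N\gtrsim\log(T/\epsilon)$, no learner can improve this worst-case rate by more than logarithmic factors (Theorem 3).
- Without redlining attributes, the exponent of the horizon drops to exactly one (Theorems 2 and 4). The upper bound uses time-varying pilots and pays a polynomial in $N/\epsilon$ of very large degree.

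To our knowledge, these are the first matching bounds for learning decision rules, fair or otherwise, from unlinked observations of a controlled Markov process. They need no mixing, overlap or sensitivity assumption.

**Related Work.** Long-term fairness has been studied through reinforcement learning (Wen, Bastani, and Topcu 2021; Yin et al. 2023) and through generative models of individual time series (Hu, Wu, and Zhang 2024). Performative prediction also learns from the population induced by a model (Perdomo et al. 2020). Recent results there bound the deployments needed for stability (Farina and Perdomo 2026), while general guarantees for optimality can be exponential in the parameter dimension (Jagadeesan, Zrnic, and Mendler-Dünner 2022). Estimating a Markov chain from aggregate data is a classical problem (Lee, Judge, and Zellner 1970; Bernstein and Sheldon 2016), but it requires identification conditions that may fail here.

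With linked trajectories, polylogarithmically many episodes in $T$, and hence nearly linearly many observed transitions, suffice for tabular reinforcement learning (Wang et al. 2020; Zhang, Ji, and Du 2022). Theorem 2 obtains this exponent without observing any transition.

Our first algorithm adapts the elimination and volume arguments of Jiang et al. (2017) and Sun et al. (2019). Its sharp rate comes from a bisection over time and a joint bound on the survey errors. Our second algorithm borrows the tree-formula perturbation argument of O'Cinneide (1993), exploration by a concave objective (Hazan et al. 2019), and barycentric spanners (Awerbuch and Kleinberg 2008). It also uses the contour argument behind the Kreiss matrix theorem (LeVeque and Trefethen 1984; Spijker 1991).

## Preliminaries

Distributions are row vectors. We assume $N,T\ge2$ and $\epsilon,\delta\in(0,1/2]$. The notation $\tilde O$ hides powers of $\log(NT/(\epsilon\delta))$.

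### Structural Causal Model

We use the time-lagged graph in Figure 1 of Hu and Zhang (2022), with independent exogenous variables:
$$S\to X^1,\qquad (S,X^t)\to\hat Y^t,\qquad (X^t,\hat Y^t)\to X^{t+1}.$$
The protected attribute is $S\in\{s^+,s^-\}$. The vector $X^t$ of unprotected attributes lies in a known set $\mathcal X$ of size $N$, and decisions lie in $\{0,1\}$. The transition law $P(x'\mid x,y)$, a $2N\times N$ stochastic matrix, is the same at every step. The *environment* of a group is $M=(\mu,P)$, where $\mu$ is its law of $X^1$. Both components are unknown.

A *rule* is a map $h:\mathcal X\to[0,1]$ giving the probability of a positive decision. We write $h(1\mid x)=h(x)$ and $h(0\mid x)=1-h(x)$. Deploying $h$ is a soft intervention, with transition matrix $P_h(x,x')=\sum_yh(y\mid x)P(x'\mid x,y)$. It yields
$$d_t^h=\mu P_h^{t-1},\qquad q_t^h(x,y)=d_t^h(x)h(y\mid x),\qquad d^h_{t+1}=q^h_tP.$$

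### Long-term and Short-term Fairness

Some components of $X^t$ may be *redlining attributes*, which cannot justifiably be used in decisions. A rule is *admissible* if it does not depend on them. A decision model is a pair $(h^+,h^-)$ of admissible rules, one for each group. The long-term effect at horizon $t^*=T$ and the short-term effects of Hu and Zhang are then
$$\Delta=\sum_x\big(d_T^{h^-}(x\mid s^+)-d_T^{h^-}(x\mid s^-)\big)h^-(x),\qquad
\Delta_t=\sum_xd_t^{h^-}(x\mid s^-)\big(h^+(x)-h^-(x)\big).$$

## Formulating Long-term Fairness from Cross-sections

We first specify what the learner sees.

**Definition 1 (Unlinked Record).** The learner chooses a group, a time $t\ge1$, and a schedule of admissible rules $h_1,\dots,h_{t-1}$. A fresh member of the group receives decisions from this schedule, and the learner observes only $X^t$. These choices may depend on earlier records. A *survey* is a batch of independent records with the same choices.

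The rules have no memory and do not read $S$. The choice of group only determines who is surveyed.

As in Hu and Zhang's algorithm, the loss $\mathcal L$ is computed on historical data. It does not involve feedback, so we treat it as known.

**Problem Formulation 1.** Given a model class $\mathcal H$ and thresholds for which the problem is feasible,
$$\min_{(h^+,h^-)\in\mathcal H}\mathcal L(h^+,h^-)\quad\text{s.t.}\quad\Delta\le\tau_l,\qquad\Delta_t\le\tau_t\quad(t=1,\dots,T).$$
An *$\epsilon$-solution* is a model in $\mathcal H$ that exceeds the optimal loss and each threshold by at most $\epsilon$.

Although $P$ cannot always be recovered, it is enough to find an environment that makes the right predictions about populations.

**Problem Formulation 2.** Given one group and a set $\mathcal R$ of admissible rules, find an environment $\hat M$ whose predictions satisfy $\|\hat d_t^h-d_t^h\|_1\le\epsilon$ for all $h\in\mathcal R$ and $t\le T$.

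Let $\mathcal R$ consist of the rules $h^-$ in $\mathcal H$, and solve Problem Formulation 2 for both groups at accuracy $\epsilon/4$. Every effect is then known within $\epsilon/2$. Optimizing in the estimated environments, with thresholds raised by $\epsilon/2$, gives an $\epsilon$-solution. We therefore prove upper bounds for Problem Formulation 2 and lower bounds for Problem Formulation 1.

**Definition 2 (Horizon Exponent).** The horizon exponent of a family of problems is the infimum of those $a$ for which, for some constant $c$, a learner always finds an $\epsilon$-solution with probability at least $2/3$ from $(N/\epsilon)^cT^a$ records.

## Learning Fair Decision Models

### The Algorithm of Repeated Surveying

The algorithm keeps all transition matrices that fit the surveys. When two of them disagree about a rule, it deploys that rule and searches for a single time step at which one of them fails.

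**Algorithm 1: Repeated Surveying**

*Input:* rules $\mathcal R$, tolerance $\eta=\epsilon/(21T)$, survey size $m$.

1. Survey time 1 to obtain $\hat\mu$. Start an empty list of pairs $(\hat q_i,\hat d_i)$.
2. Let $\mathcal C$ be the set of stochastic matrices $P'$ with $\|\sum_ia_i(\hat q_iP'-\hat d_i)\|_1\le2\eta$ for all $\|a\|_2\le1$.
3. Find $h\in\mathcal R$, $t\le T$ and two members of $\mathcal C$ whose predictions of $d_t^h$, started from $\hat\mu$, differ by more than $20\eta T$ in $\ell_1$. If there are none, return $\hat\mu$ and any member of $\mathcal C$.
4. Survey time $t$ under $h$, and let $P'$ be the one of the two matrices with the worse prediction. Write $\hat e(u)$ for the $\ell_1$ distance between its prediction and the survey at time $u$. Thus $\hat e(1)=0$ and $\hat e(t)>10\eta t$.
5. By bisection, with one survey per step, find $u$ such that $\hat e(u)\le10\eta u$ and $\hat e(u+1)>10\eta(u+1)$.
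6. Take fresh surveys at times $u$ and $u+1$. Append the resulting estimates of $q_u^h$ and $d^h_{u+1}$ to the list, and go to step 2.

### Convergence Analysis

Let $q_i$ be the true law estimated by $\hat q_i$. Fix $k_0=O(N\log(N/\eta))$ such that $k_0\ge N$ and $2^{k_0}>(1+k_0/\eta^2)^{2N}$.

**Lemma 1.** *For a suitable $m=O(\eta^{-2}(k_0+\log(k_0T/\delta)))$, the following hold with probability at least $1-\delta$ during the first $k_0$ iterations. Every survey is $\eta$-accurate in $\ell_1$. The true $P$ lies in $\mathcal C$. Every $P'\in\mathcal C$ satisfies $\|\sum_ia_iq_i(P'-P)\|_1\le4\eta$ whenever $\|a\|_2\le1$.*

The lemma implies that each bisection finds a population outside an ellipsoid spanned by the earlier ones. This can happen fewer than $k_0$ times.

**Theorem 1.** *For every environment and every $\mathcal R$, Algorithm 1 solves Problem Formulation 2 with probability at least $1-\delta$. It deploys $O(N\log(NT/\epsilon))$ distinct rules, all from $\mathcal R$ and fixed over time. The number of records is*
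$$O\!\left(\frac{N^2T^2}{\epsilon^2}\log^3\frac{NT}{\epsilon\delta}\right).$$

Step 3 is a nonconvex search. Without redlining attributes it can be avoided, at the price of more records.

**Proposition 1.** *Without redlining attributes, Problem Formulation 2 can be solved for all rules with probability at least $1-\delta$, using time-varying pilots, in time polynomial in $N,T,1/\epsilon$ and $\log(1/\delta)$.*

The proposition concerns learning the environment. It does not cover the subsequent optimization over $\mathcal H$. All proofs are in the appendix.

### Near-linear Dependence on the Horizon

In this subsection all rules are admissible. We first study an open population, in which a fraction $\lambda\in(0,1)$ is replaced by newcomers at every step. Its *steady state* and *flow* under $h$ are
$$d^h=\lambda\sum_{t\ge1}(1-\lambda)^{t-1}d_t^h,\qquad q^h(x,y)=d^h(x)h(y\mid x).$$
A steady-state record is a record taken at a geometrically distributed time. We add a subscript $M$ when the environment varies.

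The first step finds a rule whose flow dominates all others, once decisions at rarely visited states are frozen.

**Lemma 2.** *Let $0<\nu\le1/4$, $\Lambda=2N(2+\ln(1/\nu))$ and $C=2\Lambda+1$. From $\Lambda^{O(1)}\nu^{-1}\log(1/\delta)$ steady-state records one can find, with probability at least $1-\delta$, a set $\mathcal A\subseteq\mathcal X$ and a rule $h_0$ equal to $1/2$ off $\mathcal A$ such that:*

- *$q^{h_0}>0$ on $\mathcal A\times\{0,1\}$, and $d^{h_0}\le4\nu$ off $\mathcal A$;*
- *$q^g\le Cq^{h_0}$ coordinatewise for every rule $g$ equal to $1/2$ off $\mathcal A$.*

The second step extrapolates. The *probes* of $h$ on a set $\mathcal U$ are $h$ itself and, for each $x\in\mathcal U$, the rule obtained by adding 1 to the log-odds of $h(x)$. A probe changes the decision at one state only, which redlining attributes would forbid.

**Lemma 3.** *Let $h$ and $g$ agree off $\mathcal U$. Suppose that their flows in an environment $M_0$ are positive and within a factor $\rho\ge1$ of each other on $\mathcal U\times\{0,1\}$. Let $h^{(i)}$ be the probes of $h$ on $\mathcal U$, and put*
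$$\xi_{i,x}(M)=d_M^{h^{(i)}}(x)\big/d_{M_0}^{h^{(i)}}(x)-1\qquad(x\in\mathcal U).$$
*There are real rational functions $w_i$, holomorphic on the complex polydisc $\|\xi\|_\infty\le1/(400N^2\rho^2)$ and satisfying $\sum_i|w_i|\le11N\rho$ there, such that*
$$d_M^g=\sum_iw_i(\xi(M))\,d_M^{h^{(i)}}$$
*for every $M$ with $\xi(M)$ in this polydisc.*

The third step restores the accuracy lost in extrapolation, by testing a few rules on behalf of infinitely many.

**Lemma 4.** *Let $\mathcal V$ be a known set of environments containing the true one, let $\mathcal G$ be a set of rules, and let $\zeta,\nu\in(0,1/2]$. Suppose that all functions $M\mapsto d_M^g(x)$ with $g\in\mathcal G$ are within $\zeta\nu/(100m)$, uniformly on $\mathcal V$, of one linear space of dimension at most $m$. Then $(m\log(2/\nu))^{O(1)}\zeta^{-2}\nu^{-1}\log(1/\delta)$ steady-state records yield, with probability at least $1-\delta$, a set $\mathcal V'\subseteq\mathcal V$ that contains the true environment and satisfies*
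$$|d^g_M(x)-d^g_{M'}(x)|\le\zeta\big(d_M^g(x)+\nu\big)\qquad(M,M'\in\mathcal V',\ g\in\mathcal G,\ x\in\mathcal X).$$

Up to negligible error, every rule is $O(1/\alpha)$ extrapolations away from $h_0$. Its steady state is therefore close to a polynomial in $O(N^2)$ observable numbers, of degree independent of $N$ and $\lambda$. Alternating Lemmas 3 and 4 gives the following.

**Lemma 5.** *For every $\alpha>0$ there is $c(\alpha)$ such that $(N/\epsilon)^{c(\alpha)}\lambda^{-1-\alpha}\log(1/\delta)$ steady-state records yield, with probability at least $1-\delta$, an environment $\hat M$ with $\|d^g_{\hat M}-d^g\|_1\le\epsilon$ for every rule $g$.*

Steady states average over time, whereas long-term fairness concerns the exact time $T$. We recover it by letting the pilots follow small random clocks.

**Theorem 2.** *Suppose that there are no redlining attributes. For every $\alpha>0$ there is $c(\alpha)$ such that Problem Formulation 2 can be solved for all rules, with probability at least $1-\delta$, from*
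$$(N/\epsilon)^{c(\alpha)}\,T^{1+\alpha}\log(1/\delta)$$
*records. The learner uses randomized time-varying schedules, with observation times of mean $O(T)$.*

## Lower Bounds

Both bounds hold for the class of all admissible models with $h^+=h^-$, for which every short-term effect is zero. They apply to every learner allowed by Definition 1.

**Theorem 3.** *There are constants $c_1,c_2>0$ with the following property. Let $T\ge100$, $\epsilon\le1/100$ and $N\ge c_1\ln(T/\epsilon)$. With one three-valued redlining attribute, finding an $\epsilon$-solution with probability $2/3$ requires $c_2N^2T^2/\epsilon^2$ records in the worst case.*

In the hard instances, a disadvantaged group slowly accumulates an advantage in the redlining attribute, and any wrong decision erases it. Rules far from the right one all produce nearly the same population. The same instances can be solved from $O(N\log N)$ linked pairs of consecutive observations.

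**Theorem 4.** *Let $T\ge100$ and $N\ge\log_2T+4$. Even without redlining attributes, finding a $0.01$-solution with probability $2/3$ requires $T/40$ records in the worst case.*

Taking $N=\Theta(\log T)$ in these bounds and combining them with Theorems 1 and 2 gives our main conclusion.

**Corollary 1.** *The horizon exponent is 2 for problems that may have a redlining attribute, and 1 for problems that have none.*

## Conclusions and Future Work

For finite time-homogeneous Markov feedback, an optimal long-term fair model can be learned from pilots without linking any two observations of a person. The exponent of the horizon depends on whether pilots must ignore an attribute. Thus a short-term fairness requirement can raise the cost of learning long-term fairness, even when an optimal model satisfies both.

Our constant $c(\alpha)$ grows like $(1/\alpha)^{O(1/\alpha)}$, so Theorem 2 settles an exponent rather than giving a practical method. We do not know whether $T^\alpha$ can be replaced by logarithms. Hidden attributes and continuous attributes are also outside our results.

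## Ethics Statement

Pilots expose people to exploratory decisions. Ours never read the protected attribute, but they need not be long-term fair while learning is under way. Unlinked records do not provide a formal privacy guarantee. The cost established in Theorem 3 is not a justification for using redlining attributes.

## Appendix

### A. Repeated Surveying

**Proof of Lemma 1.** Fix a unit vector $a\in\mathbb R^{k_0}$ and a sign vector $v\in\{\pm1\}^{2N}$, and count iterations that never occur as having zero error. The sum $\sum_ia_i\langle\hat q_i-q_i,v\rangle$ is a martingale in which each record of iteration $i$ has range at most $2|a_i|/m$. By the Azuma–Hoeffding inequality, it exceeds $\eta/2$ with probability at most $e^{-m\eta^2/8}$.

A union bound over $v$ and over a $1/2$-net of at most $5^{k_0}$ unit vectors gives $\|\sum_ia_i(\hat q_i-q_i)\|_1\le\eta$ for all $\|a\|_2\le1$. The same argument applies to $\hat d_i-q_iP$ and to each of the $O(k_0\log T)$ individual surveys. Stochastic matrices do not increase the $\ell_1$ norm, so the last two claims follow from the triangle inequality. ∎

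**Proof of Theorem 1.** Work on the event of Lemma 1. In a given iteration, let $e(u)$ be the true $\ell_1$ error of the prediction of $P'$ at time $u$. Then
$$e(u+1)\le e(u)+\|q_u^h(P'-P)\|_1.$$
Since $|\hat e-e|\le\eta$, step 5 gives $\|q_u^h(P'-P)\|_1>8\eta$.

Let $G=\frac{\eta^2}{2N}I+\sum_iq_i^\top q_i$, summing over earlier iterations. If $q_u^hG^{-1}(q_u^h)^\top\le1$, then $q_u^h=\sum_ia_iq_i+b$ with $\|a\|_2\le1$ and $\|b\|_1\le\eta$. Lemma 1 would give $\|q_u^h(P'-P)\|_1\le6\eta$, a contradiction.

Hence every iteration more than doubles $\det G$. By the trace bound, $k$ iterations multiply it by at most $(1+k/\eta^2)^{2N}$. So there are fewer than $k_0$ iterations, each using $O(m\log T)$ records. At termination $P\in\mathcal C$, so all prediction errors are at most $20\eta T+\eta\le\epsilon$. ∎

**Proof of Proposition 1.** Make all surveys $\eta$-accurate, for an $\eta$ chosen below. Keep a list of pairs $(\hat q_i,\hat d_i)$, and use linear programming to find a stochastic $\hat P$ with $\|\hat q_i\hat P-\hat d_i\|_1\le2\eta$ for all $i$. Put $G=\eta^2I+\sum_i\hat q_i^\top\hat q_i$ and $\|v\|_*^2=vG^{-1}v^\top$. We only append vectors of norm greater than 1, so the list has length at most $k=O(N\log(N/\eta))$. Decomposing $v$ as in the previous proof gives
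$$\|v(\hat P-P)\|_1\le\beta\eta\|v\|_*,\qquad\beta=4\sqrt k+2\sqrt{2N}.$$
By telescoping, the prediction error of any schedule is at most $\eta+T\beta\eta\max_t\|v_t\|_*$. Here $v_t$ may be taken to be either its true or its predicted joint law of attributes and decisions.

Write $G^{-1}$ as a sum of $2N$ positive semidefinite matrices of rank one. Maximize each corresponding linear form, with both signs and at each time, by dynamic programming in $(\hat\mu,\hat P)$. This finds a schedule and a time whose predicted norm is within a factor $\sqrt{2N}$ of the largest.

If this norm is at most $3+2T\beta$, stop. All errors are then at most $\eta(1+T\beta\sqrt{2N}(3+2T\beta))$, which is below $\epsilon$ for an inverse-polynomial $\eta$.

Otherwise, survey that schedule at times $1,\dots,T+1$. If all its true norms were at most 2, then $\|v\|_*\le\|v\|_1/\eta$ would bound its predicted norms by $3+2T\beta$. So some true norm exceeds 2 and the corresponding measured norm exceeds 1. Append such a pair and repeat. ∎

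### B. Learning All Steady States

Let $R=\lambda\mathbf 1\mu+(1-\lambda)P$, and let $\mathcal F$ be the linear space of vectors $v$ on $\mathcal X\times\{0,1\}$ with $v(x,0)+v(x,1)=(vR)(x)$ for all $x$. Every flow lies in $\mathcal F$. The *mass* of $v$ is the sum of its entries. We say that $v$ *follows $h$ at $x$* if $v(x,\cdot)$ is a multiple of $h(\cdot\mid x)$. We use four facts.

**(F1)** The matrix $R_h$ contracts vectors of mass zero by a factor $1-\lambda$ in $\ell_1$. Hence a vector in $\mathcal F$ that follows $h$ everywhere equals its mass times $q^h$.

**(F2)** From $d^h-d^g=d^h(R_h-R_g)+(d^h-d^g)R_g$ we obtain
$$\|d^h-d^g\|_1\le\frac2\lambda\operatorname{dev}(h,g),\qquad\operatorname{dev}(h,g):=\sum_xd^h(x)|h(x)-g(x)|.$$

**(F3)** The Markov chain tree theorem states that, for a chain with one closed class, the stationary probability of a state is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its transition probabilities.

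It follows that $q^h(z)=W_z/\sum_{z'}W_{z'}$, where each $W_z$ is a linear form with nonnegative coefficients in each pair $(h(0\mid x),h(1\mid x))$. As a function of the log-odds $u$ of $h(x)$, each $q^h(z)$ therefore has the form $(a+be^u)/(a'+b'e^u)$ with nonnegative coefficients. Unless it vanishes identically, its logarithm has first derivative at most 1 and second derivative at most $1/4$ in absolute value. In particular, $v_x^h:=\partial q^h/\partial u$ lies in $\mathcal F$, has mass zero, and satisfies $|v^h_x|\le q^h$.

**(F4)** Suppose that $q^h>0$ on $\mathcal U\times\{0,1\}$, and define
$$\iota_x^h(v)=\frac{v(x,1)}{q^h(x,1)}-\frac{v(x,0)}{q^h(x,0)}\qquad(x\in\mathcal U).$$
Then $\iota_x^h(q^h)=0$ and $\iota^h_x(v^h_{x'})=\mathbb 1[x=x']$. By (F1), every $v\in\mathcal F$ that follows $h$ off $\mathcal U$ satisfies
$$v=\operatorname{mass}(v)\,q^h+\sum_{x\in\mathcal U}\iota^h_x(v)\,v_x^h.$$

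**Proof of Lemma 2.** Start with $\mathcal A=\emptyset$ and $h\equiv1/2$. With sums over $z\in\mathcal A\times\{0,1\}$, put
$$\Psi=\sum_z\Big(\frac\nu{q^h(z)}-\ln q^h(z)\Big)\ge0,\qquad W=\sum_z\Big(1+\frac\nu{q^h(z)}\Big).$$
Repeat the following two operations until neither applies.

- Test each $x\notin\mathcal A$, accurately enough to distinguish $d^h(x)\le2\nu$ from $d^h(x)\ge4\nu$. Add $x$ to $\mathcal A$ if the test reports the larger value.
- For each $x\in\mathcal A$, try changing its log-odds by $\pm1/(8\Lambda)$. Estimate the change in $\Psi$ within $1/(128\Lambda)$, and accept if the estimated decrease is at least $1/(64\Lambda)$.

An added state raises $\Psi$ by at most $2(1+\ln(1/\nu))$. An accepted change lowers it by at least $1/(128\Lambda)$. Thus $W\le\Lambda$ throughout, there are $O(\Lambda^2)$ operations, and $q^h\ge\nu/\Lambda$ on $\mathcal A\times\{0,1\}$. Relative accuracy of order $\Lambda^{-2}$ on these coordinates suffices for the estimates, so Chernoff bounds give the stated number of records.

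By (F3), the second derivative of $\Psi$ along a trial is at most $2\Lambda$. If some log-odds derivative $\partial_x\Psi$ exceeded $1/2$ in absolute value, a trial would lower $\Psi$ by at least $3/(64\Lambda)$ and be accepted. So $|\partial_x\Psi|\le1/2$ at termination.

Let $g=1/2$ off $\mathcal A$, and put $r_z=q^g(z)/q^h(z)$ and $c_x=\iota_x^h(q^g)$. Then $\sum_x|c_x|\le\sum_zr_z$, and (F4) gives
$$\sum_zr_z-W\le\sum_z\Big(1+\frac\nu{q^h(z)}\Big)(r_z-1)=-\sum_xc_x\partial_x\Psi\le\frac12\sum_zr_z.$$
Hence $\sum_x|c_x|\le2\Lambda$. By (F3) and (F4), $q^g\le Cq^h$ in every coordinate. Take $h_0=h$. ∎

**Proof of Lemma 3.** Until the last paragraph, all flows refer to $M_0$. Let $\mathcal F_{\mathcal U}$ be the subspace of $\mathcal F$ whose elements follow $h$, equivalently $g$, off $\mathcal U$. Let $p_i$ be the flows of the probes.

By (F3), each $p_i$ is within a factor $e$ of $q^h$. The probe at $x$ has $\iota^h_x(p_x)\ge(e-1)/e>1/2$, and $\iota^h_{x'}(p_x)=0$ for $x'\ne x$. By (F4), the $p_i$ form a basis of $\mathcal F_{\mathcal U}$. Write $v=\sum_ia_i(v)p_i$.

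Let $v$ be $q^g$ or one of the $v_x^g$. Then $|\iota^h_{x'}(v)|\le2\rho$ and the mass of $v$ is 0 or 1, so $\|a(v)\|_1\le1+8N\rho\le9N\rho$. Define a linear map by
$$(\Xi v)(x,y)=\sum_ia_i(v)\,\xi_{i,x}\,p_i(x,y)\qquad(x\in\mathcal U).$$
For these $v$ and for $\xi$ in the polydisc,
$$|\Xi v|\le9eN\rho^2\|\xi\|_\infty q^g\le\frac{q^g}{16N},\qquad\text{so}\qquad|\iota^g_x(\Xi v)|\le\frac1{8N}.$$

Now put $v=q^g+\sum_xc_xv_x^g$ and impose $\iota_x^g(v+\Xi v)=0$ for all $x\in\mathcal U$. This is a system $c+Ac=-b$, where the entries of $A$ and $b$ are linear in $\xi$ and have modulus at most $1/(8N)$. Its solution is rational and holomorphic on the polydisc, with $\|c\|_1\le1/7$. Set $w=a(v)$. Then $\sum_iw_i=1$ and $\|w\|_1\le\frac87\cdot9N\rho\le11N\rho$.

Finally let $\xi=\xi(M)$. The vector $\sum_iw_iq_M^{h^{(i)}}$ lies in the space $\mathcal F$ of $M$ and has mass 1. It follows $g$ off $\mathcal U$. On $\mathcal U$ it equals $v+\Xi v$, so it follows $g$ there too. By (F1), it is $q^g_M$. ∎

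**Proof of Lemma 4.** Let $f_{g,x}$ be the approximating functions. Put $\theta=\zeta/(100m)$ and $\sigma_{g,x}=\nu+\sup_{M\in\mathcal V}d^g_M(x)$. The functions $f_{g,x}/\sigma_{g,x}$ form a bounded set. Choose from it a basis of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every member of the set has coefficients of absolute value at most 2 in this basis.

For each of the at most $m$ chosen pairs $(g,x)$, estimate the true $d^g(x)$ within $\theta\sigma_{g,x}$. Since $\sigma_{g,x}\ge\max\{\nu,d^g(x)\}$, Bernstein's inequality shows that $O(\theta^{-2}\nu^{-1}\log(1/\delta'))$ records suffice for failure probability $\delta'$. Discard the environments that miss an estimate by more than this tolerance.

At two surviving environments, each basis function differs by at most $4\theta$. Hence every $d^g(x)$ differs by at most $(8m+2)\theta\sigma_{g,x}\le\zeta\sigma_{g,x}/10$.

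Repeat this procedure $\lceil\log_2(2/\nu)\rceil+1$ times, recomputing $\sigma$ on the survivors. For a final survivor $M$, put $a=d_M^g(x)+\nu$. Each repetition replaces $\sigma_{g,x}$ by at most $a+\sigma_{g,x}/10$. So $\sigma_{g,x}\le3a$ before the last repetition, which proves the claim. ∎

**Proof of Lemma 5.** *Parameters.* Put
$$k=\lceil20/\alpha\rceil,\qquad D=2(k+7)(k+2),\qquad m=(N^2+N+1)^{D^k}.$$
Let $\nu$ be the largest power of $1/2$ with $64CN\nu\le\epsilon\lambda$, where $C$ is as in Lemma 2. Put
$$B=\max\{\nu^{-1/k},\,100m,\,3C,\,4/\epsilon\},\qquad\zeta=B^{-5},\qquad e_j=B^{-(k+7)(k+2-j)}.$$
Run Lemma 2. Let $\mathcal V_{-1}$ be the set of all environments in which its conclusions hold for the returned $\mathcal A$ and $h_0$.

*A short path to each rule.* Fix $M_0\in\mathcal V_{-1}$ and any rule $g$. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to 0 on $[0,\nu]$ and to 1 on $[2\nu,1]$. By Brouwer's theorem there is a rule $\tilde g$, equal to $h_0$ off $\mathcal A$, such that
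$$\tilde g(x)=h_0(x)+\chi\big(d_{M_0}^{\tilde g}(x)\big)\big(g(x)-h_0(x)\big)\qquad(x\in\mathcal A).$$
Let $\mathcal U=\{x\in\mathcal A:d^{\tilde g}_{M_0}(x)>\nu\}$, so that $\tilde g=h_0$ off $\mathcal U$. Wherever $\tilde g\ne g$ we have $d_{M_0}^{\tilde g}\le4C\nu$. Therefore
$$\operatorname{dev}_{M_0}(\tilde g,g)\le4CN\nu.\tag{1}$$

For $0\le j\le k$, let $h_j$ be the rule, equal to $h_0$ off $\mathcal U$, whose flow in $M_0$ is
$$(1-B^{-j})\,q^{\tilde g}+B^{-j}q^{h_0}.\tag{2}$$
It exists by (F1). Lemma 2 gives $q^{h_j}/B\le q^{h_{j+1}}\le Cq^{h_j}$, and $d^{h_j}\ge\nu/C$ on $\mathcal U$. By (F3), we obtain two properties in $M_0$:

- every probe of $h_j$ on $\mathcal U$ has steady state at least $\nu/B$ on $\mathcal U$;
- the flow of every probe of $h_{j+1}$ is within a factor $3B$ of $q^{h_j}$.

*Induction.* Given $\mathcal V_{j-1}$, let $\mathcal G_j$ consist of the probes of $h_j$ on $\mathcal U$, over all $g$ and all $M_0\in\mathcal V_{j-1}$. The set $\mathcal G_0$ has at most $N+1$ rules. Call their at most $N(N+1)$ steady-state probabilities, viewed as functions of the environment, the *base variables*.

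We claim that for $g'\in\mathcal G_j$, each function $M\mapsto d_M^{g'}(x)$ is within $e_j$, on $\mathcal V_{j-1}$, of a polynomial of degree at most $D^j$ in the base variables. These polynomials lie in a space of dimension at most $m$, and $e_j\le\zeta\nu/(100m)$. So the claim lets us apply Lemma 4 to $\mathcal G_j$ and $\mathcal V_{j-1}$, and we call the result $\mathcal V_j$.

The claim is immediate for $j=0$. Assume it for some $j<k$, and let $g'\in\mathcal G_{j+1}$ come from $M_0\in\mathcal V_j$. The probes of the corresponding $h_j$ belong to $\mathcal G_j$. Apply Lemma 3 to $h_j$ and $g'$ with $\rho=3B$. Its polydisc has radius at least $B^{-3}$, and $\|w\|_1\le B^2$ there. For $M\in\mathcal V_j$, Lemma 4 gives
$$\|\xi(M)\|_\infty\le\zeta(1+B)\le2B^{-4}.$$

Let $f_{i,x}$ be the polynomial approximations to the probes' steady states. Substituting them in the numerators of $\xi$ gives a polynomial vector $\tilde\xi$. Since $1/\nu\le B^k$, we have $\|\tilde\xi-\xi\|_\infty\le B^{k+1}e_j\le B^{-4}$. Let $w^{<D}$ be the Taylor polynomial of $w$ at zero, of degree $D-1$. Cauchy's estimates along complex lines give
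$$\|w(\tilde\xi)-w(\xi)\|_1\le2B^5\cdot B^{k+1}e_j,\qquad
\|w^{<D}(\tilde\xi)-w(\tilde\xi)\|_1\le2B^2(3/B)^D\le2B^2e_0.$$
The polynomial $\sum_iw_i^{<D}(\tilde\xi)f_{i,x}$ has degree at most $D^{j+1}$. By Lemma 3, it differs from $d^{g'}_M(x)$ by at most
$$2B^2e_j+2B^{k+6}e_j+2B^2e_0\le B^{k+7}e_j=e_{j+1}.$$
This proves the claim.

*Output.* Return any $\hat M\in\mathcal V_k$. Given $g$, construct $h_k$ from the true environment $M$. Then $h_k\in\mathcal G_k$, and (1) and (2) give $\operatorname{dev}_M(h_k,g)\le4CN\nu+B^{-k}\le5CN\nu$. Lemma 4 gives
$$\operatorname{dev}_{\hat M}(h_k,g)\le11CN\nu,\qquad\|d_M^{h_k}-d_{\hat M}^{h_k}\|_1\le2\zeta.$$
Applying (F2) in both environments,
$$\|d_M^g-d^g_{\hat M}\|_1\le32CN\nu/\lambda+2\zeta\le\epsilon.$$

Split the failure probability among the $k+2$ stages. Up to factors depending on $k$, the number of records is $(m\Lambda)^{O(1)}B^{10}\nu^{-1}\log(1/\delta)$. Since $1/\nu=O\big(\frac{N^2}{\epsilon\lambda}\log\frac N{\epsilon\lambda}\big)$ and $10/k\le\alpha/2$, this is within the stated bound. ∎

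### C. From Steady States to a Fixed Horizon

We use two published inequalities.

- **Spijker (1991).** If $F$ is a ratio of polynomials of degree at most $n$ with no pole on a circle $\Gamma$, then $\int_\Gamma|F'|\,|dz|\le2\pi n\max_\Gamma|F|$.
- **Dmitriev and Dynkin (1946).** Every eigenvalue $\omega$ of an $N\times N$ stochastic matrix satisfies $|\operatorname{Im}\omega|\le\cot(\pi/N)(1-\operatorname{Re}\omega)$. In particular, $|\operatorname{Im}\omega|\le\frac N\pi(1-\operatorname{Re}\omega)$.

**Proof of Theorem 2.** Put $\theta=\epsilon/(16N^2)$ and $L=\lceil64e^{12}N^2/\theta\rceil$. For a time scale $H$, put $a=e^{12}/(\theta H)$. Choose a power of two $T_0=(N/\epsilon)^{O(1)}$ such that $16N^2a\le1$ and $4N^2a\le2\pi/L$ whenever $H\ge T_0$. Theorem 1, at accuracy $\epsilon/2$, handles all times up to $\min\{T,T_0\}$.

For each power of two $H\in[T_0,2T]$, let $\Gamma$ be the circle $|z|=1-1/H$. Call $z\in\Gamma$ *resonant* if its argument is within $4N^2a$ of $2\pi j/\ell$ for some integers $j$ and $1\le\ell\le8N$. Choose $O(N^4/\theta^2)$ resonant points such that every resonant point is within arc length $\theta/(2H)$ of one of them.

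*Measuring at a chosen point.* Write $\arg z=2\pi j/\ell\pm\phi$ with $0\le\phi\le4N^2a$. Consider a clock $c=(c',c'')\in\mathbb Z_\ell\times\mathbb Z_L$, started at zero. At each step $c'$ advances by one, and $c''$ advances by one with probability $p$. After $n$ steps, the mean of $\psi(c)=\exp(2\pi\mathrm i(jc'/\ell\pm c''/L))$ is $\omega^n$, where
$$\omega=e^{2\pi\mathrm ij/\ell}\big(1-p+pe^{\pm2\pi\mathrm i/L}\big).$$
Choose $p$ so that $\arg\omega=\arg z$. Then
$$|\omega|=\frac{\cos(\pi/L)}{\cos(\pi/L-\phi)}\ge1-\frac{4\phi}L\ge1-\frac1{4H}.$$
Hence $z=(1-\lambda)\omega$ for some $\lambda\in[1/(2H),1/H]$.

The pair $(X^t,c^t)$ defines an environment with $N\ell L$ states. We can obtain its steady-state records under any rule $h(x,c)$. Draw a geometric time $t$ and a clock path, request one record under the schedule $h(\cdot,c^1),\dots,h(\cdot,c^{t-1})$, and attach $c^t$. For a rule that ignores the clock,
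$$\sum_c\psi(c)\,d^h(x,c)=\lambda\sum_{n\ge0}d^h_{n+1}(x)z^n.$$
Lemma 5, at accuracy $\theta/8$, therefore estimates $\sum_nd^h_{n+1}(x)z^n$ within $\theta H/4$, simultaneously for all $h$ and $x$.

There are $(N/\epsilon)^{O(1)}\log T$ such runs. Using $\alpha/2$ in Lemma 5 keeps their total cost within the stated bound. Return any environment $\hat M$ that matches all estimates, including those from Theorem 1, within their tolerances. With probability at least $1-\delta$ the true environment does so.

Fix $h$ and $x$. Put $b_n=\hat d^h_{n+1}(x)-d^h_{n+1}(x)$ and $F(z)=\sum_nb_nz^n$. Then
$$F(z)=Q(z)\Big/\prod_{j=1}^{2N}(1-\kappa_jz),\qquad\deg Q<2N,$$
where the $\kappa_j$ are the eigenvalues of $P_h$ and $\hat P_h$. We show that $|F|\le\theta H$ on $\Gamma$.

*Resonant points.* At the chosen points $|F|\le\theta H/2$. Since $|b_n|\le1$, we have $|F'|\le H^2$ on $\Gamma$. The bound follows.

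*Other points are far from the poles.* Suppose that $|1-\kappa z|<Na$ for one of the eigenvalues $\kappa$. Then $|\kappa|\ge1-Na$. By Dirichlet's approximation theorem, some $1\le\ell\le8N$ has $\varphi:=|\arg\kappa^\ell|\le\pi/(4N)$. The number $\kappa^\ell$ is also an eigenvalue of a stochastic matrix, and its modulus is at least $1-\ell Na\ge1/2$. The Dmitriev–Dynkin inequality gives
$$\frac\varphi\pi\le\frac N\pi\Big(\ell Na+\frac{\varphi^2}2\Big).$$
Since $N\varphi/2\le\pi/8$, this implies $\varphi\le2N^2\ell a$. Also $|\arg(\kappa z)|\le2Na$. So $z$ is resonant.

*Bounding $F$ at the other points.* For a nonresonant $z$ we thus have $|1-\kappa_jz|\ge Na$ for all $j$. Put $r=1-a$. The function $Q(ru)/\prod_j(u-r\bar\kappa_j)$ is holomorphic on $|u|\ge1$ and vanishes at infinity. On $|u|=1$ its modulus is $|F(ru)|\le1/a$. The maximum principle at $u=z/r$ gives
$$|F(z)|^2\le\frac1{a^2}\prod_j\frac{|u-r\bar\kappa_j|^2}{|1-\kappa_jz|^2}
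=\frac1{a^2}\prod_j\left(1+\frac{(|u|^2-1)(1-|r\kappa_j|^2)}{|1-\kappa_jz|^2}\right).$$
Here $|u|^2-1\le3a$ and $1-|r\kappa_j|^2\le2(a+1-|\kappa_j|)\le4|1-\kappa_jz|$. Each factor is thus at most $1+12/N$, and $|F(z)|\le e^{12}/a=\theta H$.

*Recovering the coefficients.* For $H/2\le n\le H$, Spijker's inequality gives
$$|b_n|=\frac1{2\pi n}\Big|\oint_\Gamma F'(z)z^{-n}dz\Big|\le\frac{2N}n\cdot4\cdot\theta H\le\frac\epsilon N.$$
These ranges of $n$ cover all remaining times. Summing over $x$ completes the proof. ∎

### D. Lower Bounds

Both constructions have absorbing states $\top$ and $\bot$. The loss is $\mathcal L(h)=\frac12(1-h(\top)+h(\bot))$, the classification error on a historical population split evenly between a positive state $\top$ and a negative state $\bot$. Short-term thresholds are zero, and unused states are unreachable.

**Proof of Theorem 3.** *Construction.* Put $L=\lfloor N/3\rfloor-2$, $\lambda=1/T$ and $\gamma=100\epsilon$. Draw $\sigma$ uniformly from $\{0,1\}^L$. The active states are pairs $(i,b)$, where $i\in\{1,\dots,L\}$ and $b\in\{-1,0,1\}$ is the redlining attribute. Everyone starts active. At each step an active individual is absorbed with probability $\lambda$. The index $i$ is drawn uniformly and afresh at every time.

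Group $s^-$ starts with a uniform sign $b$. On absorption, $b=1$ leads to $\top$ and $b=-1$ to $\bot$. If the individual stays active, $b$ is redrawn as a uniform sign when the decision differs from $\sigma_i$, and is then set to 1 with probability $\gamma\lambda$.

Admissible rules see only $i$. Let $r(h)=\frac1L\sum_i|h(i)-\sigma_i|$. The mean of $b$ among active members of $s^-$ obeys
$$m_1=0,\qquad m_{t+1}=\gamma\lambda+(1-\gamma\lambda)(1-r(h_t))\,m_t.\tag{3}$$
For a fixed rule with mismatch $r$, the excess of $\top$ over $\bot$ at time $T$ is
$$E(r)=\sum_{t<T}\lambda(1-\lambda)^{t-1}m_t.$$
If $r=0$, then $m_t\ge\gamma\lambda(t-1)/2$ for $t\le T$. Hence $E(0)\ge\gamma(T-1)(T-2)/(4eT^2)\ge\gamma/12$. If $r\ge1/4$, then $m_t\le4\gamma\lambda$, so $E(r)\le\gamma/25$.

Group $s^+$ has $b=0$ throughout. Its members are absorbed into $\top$ with the fixed probability that makes their excess at time $T$ equal to $E(0)$. This probability does not depend on $\sigma$. The active states cancel in the long-term effect, leaving
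$$\Delta=\tfrac12\big(h(\top)-h(\bot)\big)\big(E(0)-E(r(h))\big).$$
Take $\tau_l=0$. The rule $\sigma$, with $h(\top)=1$ and $h(\bot)=0$, is feasible and has loss zero. A rule with loss at most $\epsilon$ and mismatch at least $1/4$ has $\Delta\ge0.49\,\gamma(1/12-1/25)>\epsilon$. So every $\epsilon$-solution has mismatch below $1/4$.

*An auxiliary experiment.* Let a learner use $n\le c_2N^2T^2/\epsilon^2$ records. Generate them with $r(h_t)$ in (3) replaced by $\max\{r(h_t),1/4\}$. Then $m_t\le4\gamma\lambda$ always. Flipping one bit of $\sigma$ changes each mismatch by at most $1/L$. The resulting change in $m_{t+1}$ is at most $3/4$ of the change in $m_t$, plus $4\gamma\lambda/L$. So every $m_t$ changes by at most $16\gamma\lambda/L$.

A record depends on $\sigma$ only through one sign, whose mean is $m_t$ or a weighted average of earlier $m_u$. Thus the flip changes the law of a record by at most $512\gamma^2/(TL)^2$ in Kullback–Leibler divergence. Let $Z$ be the learner's transcript, including its randomness. Independence of the bits and the chain rule give
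$$I(\sigma;Z)\le\sum_iI(\sigma_i;Z\mid\sigma_{-i})\le\frac{512\,n\gamma^2}{T^2L}\le\frac L{200}$$
for small enough $c_2$.

List the learner's output and the first $TL$ rules of each requested schedule. For large enough $c_1$, this list has at most $nTL+1\le e^{L/16}$ entries. By Hoeffding's inequality, a rule independent of $\sigma$ has mismatch below $1/4$ with probability at most $e^{-L/8}$. Fano's inequality therefore bounds the probability that the list contains such a rule by
$$\frac{I(\sigma;Z)+\ln2}{L/16}\le0.1.$$

*The real experiment.* As long as no listed rule has mismatch below $1/4$, a real record and an auxiliary record can be coupled to agree unless the individual stays active for $TL$ steps. That has probability at most $e^{-L}$. The real success probability is thus at most $0.1+ne^{-L}<2/3$. ∎

With linked observations, a change from $b=1$ to $b=-1$ reveals $\sigma_i$. Under uniformly random decisions, $O(N\log N)$ linked pairs therefore reveal all of $\sigma$ with high probability.

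**Proof of Theorem 4.** We hide a standard combination lock in states that are occupied only briefly. Let $L=\lceil\log_2T\rceil$, and draw $\sigma$ uniformly from $\{0,1\}^L$. Group $s^+$ starts at $\top$. Group $s^-$ starts in a waiting state, from which it enters cell 1 with probability $10/T$ per step. In cell $i$, decision $\sigma_i$ leads to the next cell, or to $\top$ if $i=L$. The other decision leads to $\bot$.

All but a fraction $e^{-5}<0.01$ of the group is absorbed by time $T$. With $\tau_l=0.01$, the rule $\sigma$, with $h(\top)=1$ and $h(\bot)=0$, is feasible at loss zero. A $0.01$-solution satisfies
$$0.98\Pr(X^T=\bot\mid s^-)-0.01\le\Delta\le0.02,$$
so it passes the lock with probability above $1/2$. Any given rule does so for at most one $\sigma$.

Consider the experiment that reports $\bot$ for every member of $s^-$ who has left the waiting state. Its transcript is independent of $\sigma$, so the learner succeeds in it with probability at most $2^{-L}\le1/T$. For any schedule independent of $\sigma$, the real record differs from the reported one with probability at most
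$$\frac{10}T\sum_{i\ge1}2^{-(i-1)}+2^{-L}\le\frac{21}T.$$
Coupling the two experiments bounds the success probability with $n$ records by $(21n+1)/T$. This is below $2/3$ when $n\le T/40$. ∎
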